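# Exact biactive solutions and limits of regularity in optimal control of the obstacle problem with point-tracking

Claude

*Autonomous unpublished manuscript*

The optimal control of the planar obstacle problem with $N$ tracking points is studied for the Laplacian, zero load and unconstrained controls. For every $N\ge4$, explicit solutions with compactly supported state and a biactive set of positive measure are constructed. These properties persist under perturbation of the tracking data, whereas for $N\le3$ no nonzero optimal state has compact support. If the inactive set is a Jordan domain with closure inside the underlying domain, then it is a rational image of the disc of degree at most $N-1$, and the adjoint state lies in $W^{1,q}$ for all $q<4$ away from the tracking points. Examples with any number of cusps show that this exponent is sharp. Lower bounds for piecewise polynomial approximation of the examples on adaptive meshes follow.

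*2020 Mathematics Subject Classification:* 49K20, 35R35, 30C20, 65N30.

*Keywords:* Optimal control of variational inequalities, point-tracking, biactivity, quadrature domains, adaptive finite elements.

## 1. Introduction

This paper concerns the optimal control of the planar obstacle problem when the objective compares the state with target values at finitely many points. Brett, Elliott, Hintermüller and Löbhard [5] derive a C-stationarity system for this problem and base a goal-oriented adaptive method on it. Their indicator uses a piecewise quadratic reconstruction of the adjoint state, motivated by possible higher regularity away from the tracking points. Both of their tests have zero load, one target equal to one and all other targets equal to zero. Both computations show a biactive set of positive measure, but no exact solution is available. This leaves open whether such biactivity is exceptional, and how much regularity can be expected.

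For a linear state equation the adjoint state is a combination of Green functions, and a priori error estimates are given in [3, 4]. For the obstacle problem with a subharmonic obstacle and a convex objective, Christof and Wachsmuth [7] reduce the control problem to a convex one with state constraints. In our setting this yields a biharmonic obstacle problem [6] with point loads, closely related to the positive thin plate splines of [14]. Aleksanyan [2] proves conditional regularity of biharmonic free boundaries and gives a solution that is no better than $C^{2,1/2}$. That solution is produced by boundary data, while here only finitely many points and targets can be chosen.

Our method is related to quadrature domains. The bounded simply connected ones are the conformal images of the disc under rational maps [1], and their approximation properties are studied in [8]. For the second order obstacle problem, cusps are constructed by conformal mapping in [13] and classified in [12]. The Möbius covariance of the biharmonic equation, which we also use, is classical; see [11].

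We work with the Laplacian, zero load and no control constraints, as in [5, Example 5.2]. We show that solutions whose inactive set is a compactly contained Jordan domain are governed by a *linear* eigenvalue problem for its conformal map. This leads to the following results, which to our knowledge are new.

- For the centre and the vertices of a regular polygon, with targets $1,0,\dots,0$, the solution is explicit up to one scalar equation, provided the domain contains its support (Theorem 4.1). Biactivity on a set of positive measure persists for all nearby points, targets and control costs (Theorem 4.2).
- A nonzero optimal state with compact support requires at least four tracking points (Theorem 2.2). The polygonal examples attain this bound.
- If the inactive set is a compactly contained Jordan domain, then its boundary is algebraic and the adjoint state lies in $W^{1,q}$, $q<4$, away from the tracking points (Theorem 3.2). This fails for $q=4$, even with positive targets (Corollary 5.2).
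- For these examples, on newest vertex bisection meshes with $M$ triangles, piecewise polynomials of any fixed degree approximate the adjoint gradient near the free boundary with order at best $M^{-1/2}$ in $L^2$ (Theorem 6.1). This is the usual order of $P^1$ elements.

Section 2 states the problem and proves the lower bound on the number of points. Section 3 transfers the problem to the unit disc. The examples are constructed in Sections 4 and 5, and Section 6 treats their approximation.

*Notation.* We identify $\mathbb R^2$ with $\mathbb C$, so that $\nabla=2\partial_{\bar z}$ on real functions. The unit disc is $\mathbb D$, and the unit circle is $\mathbb T$, with arc length $d\theta$. The image of a measure $m$ under $\varphi$ is $\varphi_*m$. Norms without subscript are $L^2$-norms.

We use two classical facts about a Jordan domain $D$, see [9, Ch. II]. Harmonic polynomials are dense in $C(\partial D)$ (Walsh). Every function continuous on $\bar D$ and holomorphic in $D$ is a uniform limit of polynomials (Mergelyan).

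## 2. Model problem and the minimal number of tracking points

### 2.1 *Statement of the problem*

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and $I\subset\Omega$ a set of $N$ points. Let $y_w\in\mathbb R$ for $w\in I$, and $\nu>0$. For $u\in L^2(\Omega)$, the state $y=y(u)\in H_0^1(\Omega)$ and the slack variable $\xi$ are determined by

$$\xi=-\Delta y-u,\qquad y\ge0,\qquad \xi\ge0,\qquad \langle\xi,y\rangle=0 .$$

The state is continuous and $\xi\in L^2(\Omega)$, see [5, Section 2.1]. We consider the problem

$$\text{Minimize }\ \hat J(u)=\frac12\sum_{w\in I}\big(y(u)(w)-y_w\big)^2+\frac\nu2\|u\|^2\quad\text{over } u\in L^2(\Omega).\tag{2.1}$$

The inactive set is $\{y>0\}$ and the biactive set is $\{y=0,\ \xi=0\}$. By [5, (3.6a), (3.6b)], the adjoint state and the multiplier in $\Omega$ are necessarily

$$p=\nu u,\qquad \lambda=-\Delta p+\sum_{w\in I}(y(w)-y_w)\delta_w.\tag{2.2}$$

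The next proposition adapts an observation of [7] to point-tracking.

PROPOSITION 2.1 Problem (2.1) has a unique solution. For this solution $\xi=0$, and $\lambda$ is a nonnegative measure vanishing on $\{y>0\}$.

Conversely, let $0\le y\in H^2(\Omega)$ have compact support and set $u=-\Delta y$. If $\lambda$ from (2.2) is a nonnegative measure vanishing on $\{y>0\}$, then $y=y(u)$ and

$$\hat J(v)\ge\hat J(u)+\frac\nu4\|v-u\|^2\qquad\text{for all } v\in L^2(\Omega).\tag{2.3}$$

*Proof.* Let $v$ have state $\tilde y$ and slack variable $\tilde\xi$. Since $\tilde y\in H^2_{\rm loc}(\Omega)$, we have $\Delta\tilde y=0$ a.e. on $\{\tilde y=0\}$. Elsewhere $\tilde\xi=0$ a.e. Hence $\|v\|^2=\|\Delta\tilde y\|^2+\|\tilde\xi\|^2$.

Every nonnegative element $\tilde y$ of the Hilbert space $\{\tilde y\in H^1_0:\Delta\tilde y\in L^2\}$ is the state of $-\Delta\tilde y$. So (2.1) amounts to minimizing the continuous, strongly convex functional $\frac12\sum(\tilde y(w)-y_w)^2+\frac\nu2\|\Delta\tilde y\|^2$ over these elements. This gives existence, uniqueness and $\xi=0$. Variations by nonnegative test functions give $\lambda\ge0$, and variations supported in $\{y>0\}$ give $\lambda=0$ there.

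For the converse, $p$ has compact support, so (2.2) may be tested with $\tilde y-y\in H^2_{\rm loc}(\Omega)$. Expanding the squares yields

$$\hat J(v)-\hat J(u)=\frac12\sum_{w\in I}(\tilde y-y)(w)^2+\frac\nu2\|\Delta(\tilde y-y)\|^2+\frac\nu2\|\tilde\xi\|^2+\int\tilde y\,d\lambda .$$

Since $v-u=-\Delta(\tilde y-y)-\tilde\xi$, this implies (2.3). □

In particular, the whole active set of the solution is biactive.

### 2.2 *Tracking points on a line or a circle*

THEOREM 2.2 Assume that $I$ lies on a line or a circle, as is always the case for $N\le3$. If the optimal state $y$ has compact support in $\Omega$, then $y=0$.

*Proof.* Extend $y$ by zero. For real $\psi\in H^2_{\rm loc}(\mathbb C)$ vanishing on $I$, equation (2.2) and integration by parts give

$$\int\psi\,d\lambda=\nu\int\Delta y\,\Delta\psi=16\nu\operatorname{Re}\int y_{zz}\overline{\psi_{zz}} .\tag{2.4}$$

If $I$ lies on a line, let $\psi$ be the squared distance to it. Then $\int\psi\,d\lambda=0$, so $\lambda$ is carried by the line. Thus $y$ is biharmonic, hence analytic, in both open half-planes. As its support is compact, it vanishes.

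In the other case we may assume $I\subset\mathbb T$ after translating and scaling. The function $y^*(z)=|z|^2y(1/\bar z)$ is nonnegative, vanishes near $0$, and satisfies $y^*_{zz}=\bar zz^{-3}y_{\bar z\bar z}(1/\bar z)$. Hence $\|y^*_{zz}\|=\|y_{zz}\|$. The difference $\psi=y^*-y$ vanishes on $\mathbb T$ and is nonnegative on $\operatorname{supp}\lambda$. By (2.4),

$$\|\psi_{zz}\|^2=\|y^*_{zz}\|^2-\|y_{zz}\|^2-2\operatorname{Re}\int y_{zz}\overline{\psi_{zz}}\le0 .$$

So $\psi_{zz}=0$, and $\psi$ is a combination of $1,x_1,x_2,|z|^2$ that vanishes on $\mathbb T$. This means $\psi=\beta(|z|^2-1)$. In particular $y=\beta(1-|z|^2)$ near $0$.

We claim that $\lambda$ is carried by $\mathbb T$. For $\beta\ne0$ this follows because $\int\psi\,d\lambda=0$ by (2.4). For $\beta=0$ we test (2.4) with $|z|^2\log|z|^2+1-|z|^2$. This function vanishes on $\mathbb T$, is positive elsewhere, and is biharmonic near $\operatorname{supp}y$. The claim follows again.

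Analyticity now gives $y=0$ outside $\mathbb D$ and $y=\beta(1-|z|^2)$ inside. Since $y\in H^2$, we obtain $\beta=0$. □

## 3. Reduction to the unit disc

### 3.1 *Representation of state and control*

For $a\in\mathbb D$ set

$$g(\zeta,a)=\log\Big|\frac{1-\bar a\zeta}{\zeta-a}\Big|,\qquad P(\zeta,a)=-2\zeta\,\partial_\zeta g=\frac{\zeta}{\zeta-a}+\frac{\bar a\zeta}{1-\bar a\zeta}.$$

On $\mathbb T$ the function $P$ is the Poisson kernel, and $\overline{P(\zeta,a)}=P(1/\bar\zeta,a)$. Let $m$ be a finite real measure with compact support in $\mathbb D$, and let $\varphi\in C(\bar{\mathbb D})$ be holomorphic in $\mathbb D$. We define

$$\begin{aligned}U(\zeta)&=\int g(\zeta,a)\,dm(a), & L_m\varphi(\zeta)&=\int(\varphi(\zeta)-\varphi(a))P(\zeta,a)\,dm(a),\\ k(\zeta)&=\int P(\zeta,a)\,dm(a), & Y(\zeta)&=-\frac14\int|\varphi(\zeta)-\varphi(a)|^2g(\zeta,a)\,dm(a).\end{aligned}\tag{3.1}$$

The function $L_m\varphi$ is holomorphic in $\mathbb D$, continuous on $\bar{\mathbb D}$ and zero at the origin. On $\mathbb T$ we have $U=0$ and $\partial_rU=-k$. Green's representation formula and Poisson's formula give

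$$\int_{\mathbb D}U\Delta F=\int_{\mathbb T}Fk\,d\theta-2\pi\int F\,dm,\tag{3.2}$$

$$\int_{\mathbb T}(L_m\varphi)\bar\psi\,d\theta=\int_{\mathbb T}\varphi\bar\psi\,k\,d\theta-2\pi\int\varphi\bar\psi\,dm.\tag{3.3}$$

Here $F\in C(\bar{\mathbb D})\cap C^2(\mathbb D)$ with $\Delta F\in L^1$, and $\psi$ is of the same class as $\varphi$. Thus $L_m$ is symmetric in $L^2(\mathbb T)$.

If $\varphi$ is injective on $\bar{\mathbb D}$, we set $u_m=U\circ\varphi^{-1}$ and $y_m=Y\circ\varphi^{-1}$ in $\varphi(\mathbb D)$, and extend both by zero. Applying (3.2) to test functions composed with $\varphi$ gives

$$-\Delta u_m=2\pi\varphi_*m-\varphi_*(k\,d\theta)\qquad\text{in }\mathbb C.\tag{3.4}$$

LEMMA 3.1 Let $\varphi$ be injective on $\bar{\mathbb D}$.

(a) If $\int u_m\bar Q=0$ for all holomorphic polynomials $Q$, then $L_m\varphi=0$.

(b) If $\varphi$ is holomorphic near $\bar{\mathbb D}$ and $L_m\varphi=0$, then $-\Delta Y=|\varphi'|^2U$ in $\mathbb D$ and $Y=|\nabla Y|=0$ on $\mathbb T$. Moreover $-\Delta y_m=u_m$ in $\mathbb C$, and

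$$\nabla y_m(\varphi(\zeta))=-\frac12\int(\varphi(\zeta)-\varphi(a))g(\zeta,a)\,dm(a).\tag{3.5}$$

*Proof.* (a) For $\psi=Q\circ\varphi$, formulas (3.2) and (3.3) give $\int_{\mathbb T}(L_m\varphi)\bar\psi\,d\theta=4\int u_m\overline{Q'}=0$. By Mergelyan's theorem such $\psi$ approximate $L_m\varphi$ uniformly.

(b) Consider $E(\zeta)=\int|\varphi(\zeta)-\varphi(a)|^2P(\zeta,a)\,dm(a)$. Because $L_m\varphi=0$,

$$E(\zeta)=-\int\overline{\varphi(a)}\,(\varphi(\zeta)-\varphi(a))P(\zeta,a)\,dm(a).$$

So $E$ is holomorphic with $E(0)=0$. It is also real on $\mathbb T$, and therefore $E=0$.

The kernel defining $Y$ is bounded in $C^1\cap H^2$, uniformly for $a\in\operatorname{supp}m$. When we differentiate under the integral, the term containing $\partial_{\bar\zeta}g$ is a multiple of $\bar E$. Hence

$$\partial_{\bar\zeta}Y=-\frac14\overline{\varphi'(\zeta)}\int(\varphi(\zeta)-\varphi(a))g(\zeta,a)\,dm(a).$$

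This proves (3.5) and the boundary conditions. In a further differentiation by $\partial_\zeta$, the term containing $\partial_\zeta g$ is a multiple of $L_m\varphi$, so $-\Delta Y=|\varphi'|^2U$. Finally, Green's formula in $\mathbb D$ gives $\int y_m\Delta\chi=\int_{\mathbb D}Y\Delta(\chi\circ\varphi)=-\int u_m\chi$ for every test function $\chi$. □

### 3.2 *Structure of the inactive set*

THEOREM 3.2 Assume that the inactive set $D$ of the solution of (2.1) is a Jordan domain with $\bar D\subset\Omega$. Let $G_D(z,w)=-\log|z-w|+O(1)$ be its Green function and $c_w=(y_w-y(w))/(2\pi\nu)$. Then in $D$

$$u(z)=\sum_{w\in I\cap D}c_wG_D(z,w),\qquad y(z)=-\frac14\sum_{w\in I\cap D}c_w|z-w|^2G_D(z,w).\tag{3.6}$$

Every conformal map $\varphi$ of $\mathbb D$ onto $D$ is rational of degree at most $N-1$. The curve $\partial D$ is regular except for at most $2N-4$ cusps, and $p\in W^{1,q}_{\rm loc}(\Omega\setminus I)$ for all $q<4$.

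*Proof.* The map $\varphi$ extends to a homeomorphism of the closures. Set $m=\sum_{w\in I\cap D}c_w\delta_{\varphi^{-1}(w)}$. By (2.2) and (3.4), $\Delta(u-u_m)$ is a measure on $\partial D$. It annihilates harmonic polynomials because $u-u_m$ has compact support. By Walsh's theorem it is zero, so $u=u_m$. In particular $m\neq0$.

Since $u=-\Delta y$ is orthogonal to harmonic polynomials, Lemma 3.1(a) gives $L_m\varphi=0$. That is,

$$k(\zeta)\varphi(\zeta)=\int\varphi(a)P(\zeta,a)\,dm(a).\tag{3.7}$$

Thus $\varphi$ is rational, and its poles lie outside $\bar{\mathbb D}$. By Lemma 3.1(b), $y-y_m$ is harmonic with compact support. This proves (3.6).

Let $m$ have $N'\le N$ atoms. The differential $k\,d\zeta/\zeta$ has simple poles exactly at these atoms and their reflections in $\mathbb T$. It therefore has $2N'-2$ zeros on the sphere, and by symmetry at most $N'-1$ of them lie outside $\bar{\mathbb D}$. By (3.7), the poles of $\varphi$ are among these zeros, counted with multiplicity. Hence $\deg\varphi\le N-1$, and $\varphi$ has at most $2N-4$ critical points.

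Zeros of $\varphi'$ on $\mathbb T$ are simple, since $\varphi$ is injective in $\mathbb D$. Finally, $u$ is continuous off $I\cap D$ and zero outside $D$. For a thin annulus $A=\{r<|\zeta|<1\}$,

$$\int_{\varphi(A)}|\nabla u|^q=\int_A|\nabla U|^q|\varphi'|^{2-q},\tag{3.8}$$

which is finite for $q<4$. □

### 3.3 *Positive pairs and their perturbation*

DEFINITION 3.3 A map $\varphi$ is *admissible* if it is holomorphic near $\bar{\mathbb D}$, injective on $\bar{\mathbb D}$, and at each zero $\zeta_*\in\mathbb T$ of $\varphi'$ satisfies

$$\varphi(\zeta_*e^{-\eta})=\varphi(\zeta_*)+A(\eta^2+\beta\eta^3)+O(\eta^4),\qquad A\ne0,\quad\operatorname{Re}\beta<0 .\tag{3.9}$$

Condition (3.9) describes an ordinary inward cusp. We call $(m,\varphi)$ a *positive pair* if $\varphi$ is admissible, $L_m\varphi=0$, $k<0$ on $\mathbb T$, and $Y>0$ in $\mathbb D$.

PROPOSITION 3.4 Let $(m,\varphi)$ be a positive pair with $\varphi(\bar{\mathbb D})\subset\Omega$, where $m=\sum c_j\delta_{a_j}$ is a finite sum over distinct points. For $\nu>0$ choose the data

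$$w_j=\varphi(a_j),\qquad y_{w_j}=Y(a_j)+2\pi\nu c_j.\tag{3.10}$$

Then the solution of (2.1) is $u_m$, with state $y_m$, biactive set $\Omega\setminus\varphi(\mathbb D)$ and $\lambda=-\nu\varphi_*(k\,d\theta)$. The optimal value is $\pi\nu\sum c_jy_{w_j}$.

*Proof.* By Lemma 3.1(b), $y_m\in H^2$ and $u_m=-\Delta y_m$. The formula for $\lambda$ follows from (3.4), so Proposition 2.1 applies. Testing (3.4) with $y_m$ gives $\|u_m\|^2=2\pi\sum c_jY(a_j)$, which yields the optimal value. □

We say that the pair *generates* this solution. Since $Y$ vanishes to third order on $\mathbb T$, and to fifth order at cusps, the stability of its sign needs an argument.

LEMMA 3.5 Let $\varphi$ be admissible, and let $U,W$ be real analytic near $\mathbb T$ with $-\Delta W=|\varphi'|^2U$. Assume $W=|\nabla W|=U=0$ and $\partial_rU>0$ on $\mathbb T$. Then $W=s^3Z$ with $s=-\log|\zeta|$ and $Z$ real analytic. On $\mathbb T$ we have $Z>0$, except at the zeros of $\varphi'$. At these, $Z=|\nabla Z|=0$ and $D^2Z$ is positive definite. In particular $W>0$ for small $s>0$.

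*Proof.* Write $\zeta=\zeta_*e^{-\eta}$ with $\zeta_*\in\mathbb T$ and $\eta=s+it$. The equation reads $W_{ss}+W_{tt}=s\,b\,|\partial_\eta\varphi|^2$ with an analytic function $b>0$. Hence $W=s^3Z$, and $6Z=b|\partial_\eta\varphi|^2$ for $s=0$.

If $\varphi'(\zeta_*)=0$, the right hand side is $Cs(s^2+t^2)+O(|\eta|^4)$ with $C>0$. A polynomial divisible by $s^2$ is determined by its Laplacian. So the Taylor series of $W$ starts with $Cs^3(t^2/6+s^2/30)$. □

LEMMA 3.6 Let $(m_0,\varphi_0)$ be a positive pair. Let $m_j\rightharpoonup^*m_0$ with supports in a fixed compact subset of $\mathbb D$, and let holomorphic maps $\varphi_j$ converge to $\varphi_0$ uniformly near $\bar{\mathbb D}$. Assume that $L_{m_j}\varphi_j=0$ and that $\varphi_j'$ vanishes at the zeros of $\varphi_0'$ on $\mathbb T$. Then for large $j$ the pair $(m_j,\varphi_j)$ is positive, and $\varphi_j'$ has no other zeros on $\mathbb T$.

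*Proof.* Hurwitz's theorem excludes other zeros in $\bar{\mathbb D}$, and (3.9) persists with $A_j\to A$ and $\beta_j\to\beta$.

Suppose that, along a subsequence, $\varphi_j$ takes the same value at two distinct points of $\bar{\mathbb D}$. We may assume that both converge. Their limits agree, and difference quotients show that the common limit $\zeta_*$ is a zero of $\varphi_0'$. Write $\varphi_j(\zeta_*e^{-\eta})-\varphi_j(\zeta_*)=A_j\chi_j(\eta)^2$, where $\chi_j=\eta+\beta_j\eta^2/2+O(\eta^3)$ uniformly in $j$. In a fixed neighbourhood of $0$ the map $\chi_j$ is injective, and $\operatorname{Re}\chi_j(s+it)\ge s/2+ct^2$ for $s\ge0$, with $c>0$. So $\chi_j^2$ is injective there for $s\ge0$, a contradiction.

By (3.1), $k_j\to k_0$ uniformly on $\mathbb T$. Also $Y_j\to Y_0$ uniformly on $\bar{\mathbb D}$, and with all derivatives near $\mathbb T$. Lemmas 3.1(b) and 3.5 give $Y_j=s^3Z_j$, and $Z_j\to Z_0$ in $C^2$ near $\mathbb T$. At each zero of $\varphi_0'$ on $\mathbb T$ we have $Z_j=|\nabla Z_j|=0$, and $D^2Z_j$ is positive definite in a fixed neighbourhood. Hence $Y_j>0$ in a fixed annulus $r<|\zeta|<1$. Uniform convergence gives positivity for $|\zeta|\le r$. □

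## 4. Explicit solutions

### 4.1 *Tracking at the centre and the vertices of a regular polygon*

Fix $n\ge3$ and let $e_j=e^{2\pi i(j-1)/n}$ for $1\le j\le n$. For $\tau>0$ set $S_l=\sinh(l\tau)$ and

$$\kappa=\frac{2S_1S_{n-1}}{S_n},\qquad \Theta(\tau)=2\sum_{l=1}^{n-1}\sin^2\frac{\pi l}n\,\log\Big(1+\frac{S_1^2}{\sin^2(\pi l/n)}\Big)-n\kappa\tau .$$

THEOREM 4.1 Let $R,\nu>0$ and $I=\{0,Re_1,\dots,Re_n\}$, with target $1$ at the origin and $0$ at the other points. The equation $R^2\Theta(\tau)=8\pi\nu$ has a solution $\tau>0$. For this $\tau$,

$$\varphi(\zeta)=\frac{RS_n\zeta}{S_{n-1}+S_1\zeta^n},\qquad m=c\Big(n\kappa\delta_0-\sum_{j=1}^n\delta_{e^{-\tau}e_j}\Big),\qquad c=\frac4{nR^2(\tau+\kappa\Theta)}$$

define a positive pair, and $\varphi'\ne0$ on $\bar{\mathbb D}$. If $\varphi(\bar{\mathbb D})\subset\Omega$, then this pair generates the solution of (2.1), and

$$\hat J(u)=\frac{\kappa\Theta}{2(\tau+\kappa\Theta)} .$$

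*Proof.* We have $\Theta\to0$ as $\tau\to0$ and $\Theta/\tau\to n$ as $\tau\to\infty$, so $\tau$ exists. Until the last step we normalize $c=1$. We use the function

$$\gamma(\sigma)=\frac{\sinh((n-1)\sigma)}{\sinh\sigma}=\sum_{l=0}^{n-2}e^{(n-2-2l)\sigma}.$$

For $\sigma>0$ it is strictly increasing and exceeds $n-1$. Also $\gamma(\tau+s)\le e^{(n-2)s}\gamma(\tau)$ for $s\geq0$.

*The map $\varphi$.* If $\varphi(\zeta_1)=\varphi(\zeta_2)$ for distinct points of $\bar{\mathbb D}$, then $\gamma(\tau)=\sum_{l=1}^{n-1}\zeta_1^l\zeta_2^{n-l}$, which is impossible. Furthermore,

$$\frac{\zeta\varphi'}{\varphi}=\frac{\gamma(\tau)-(n-1)\zeta^n}{\gamma(\tau)+\zeta^n}\ne0\qquad\text{on }\bar{\mathbb D}.\tag{4.1}$$

The identity $S_{n-1}e^\tau+S_1e^{-(n-1)\tau}=S_n$ gives $\varphi(e^{-\tau}e_j)=Re_j$.

*The equation $L_m\varphi=0$.* Summing the Fourier series of the Poisson kernel gives, for $0\le l\le n$,

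$$\sum_je_j^lP(\zeta,e^{-\sigma}e_j)=n\zeta^l\,\frac{\sinh((n-l)\sigma)+\zeta^{-n}\sinh(l\sigma)}{\cosh n\sigma-(\zeta^n+\zeta^{-n})/2}.\tag{4.2}$$

This holds on $\mathbb T$ and hence as an identity of rational functions. The case $l=0$ and the identity $S_n^2=S_1^2+S_{n-1}^2+2S_1S_{n-1}\cosh n\tau$ yield

$$k(\zeta)=-\frac n{S_n}\,\frac{(S_{n-1}+S_1\zeta^n)(S_{n-1}+S_1\zeta^{-n})}{\cosh n\tau-(\zeta^n+\zeta^{-n})/2}.\tag{4.3}$$

Thus $k<0$ on $\mathbb T$. Multiplying (4.3) by $\varphi$ and comparing with (4.2) for $l=1$ gives (3.7), which is $L_m\varphi=0$.

*The angular derivative of $y=y_m$.* Let $\zeta=e^{-s+i\theta}\in\mathbb D\setminus\operatorname{supp}m$ and $z=\varphi(\zeta)$. By (3.5),

$$\nabla y(z)=-\tfrac12(zU+RB),\qquad B=\sum_je_j\,g(\zeta,e^{-\tau}e_j).\tag{4.4}$$

With $\theta_j=\theta-\arg e_j$ we have

$$g(\zeta,e^{-\tau}e_j)=\frac12\log\frac{\cosh(s+\tau)-\cos\theta_j}{\cosh(s-\tau)-\cos\theta_j}=\frac12\int_{|s-\tau|}^{s+\tau}P(e^{i\theta},e^{-\sigma}e_j)\,d\sigma .$$

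Hence (4.2) gives

$$B=\frac n2e^{i\theta}\int_{|s-\tau|}^{s+\tau}\frac{\big(\gamma(\sigma)+e^{-in\theta}\big)\sinh\sigma}{\cosh n\sigma-\cos n\theta}\,d\sigma.\tag{4.5}$$

The number $\bar z$ is a positive multiple of $e^{-i\theta}(\gamma(\tau)+e^{-ns}e^{in\theta})$, and

$$\operatorname{Im}\big[(\gamma(\tau)+e^{-ns}e^{in\theta})(\gamma(\sigma)+e^{-in\theta})\big]=\big(e^{-ns}\gamma(\sigma)-\gamma(\tau)\big)\sin n\theta .$$

The first factor on the right is negative for $\sigma\le s+\tau$. So the angular derivative $\operatorname{Im}(\bar z\nabla y)=-\frac R2\operatorname{Im}(\bar zB)$ has the sign of $\sin n\theta$.

*The derivative on the positive axis.* For $r=e^{-s}\in(0,1]$ let $h(r)=\nabla y(\varphi(r))$. This function is real and continuous, with $h(1)=0$. We show that $h<0$ on $(0,1)$. Where $U\ge0$, this follows from (4.4), since $B>0$ by (4.5).

By (4.3), $k(r)$ has the sign of $s-\tau$. As $rU'=-k$, the function $U$ decreases from $+\infty$ to $-\infty$ on $(0,e^{-\tau})$ and increases to $0$ on $(e^{-\tau},1)$. Thus $\{U<0\}$ is an interval $(r_1,1)$. Differentiate (3.5), using $2r\,\partial_rg=-P(r,a)-P(1/r,a)$ and (3.7) at $r$ and $1/r$. For $r\ne e^{-\tau}$ this gives

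$$h'(r)=-\frac12\varphi'(r)U(r)+\frac{k(r)}{4r}\big(\varphi(r)-\varphi(1/r)\big).$$

The last difference also has the sign of $s-\tau$, because

$$\frac1{\varphi(1/r)}-\frac1{\varphi(r)}=\frac{2S_1\sinh s}{RS_n}\big(\gamma(s)-\gamma(\tau)\big).$$

So $h$ is strictly increasing on $(r_1,1)$, and hence negative there.

*Positivity.* If $y$ is not positive in $\varphi(\mathbb D)$, it attains a nonpositive minimum at some $z=\varphi(\zeta)$ with $\zeta\in\mathbb D$. Since $y(0)=nR^2\tau/4$, we have $\zeta\ne0$. The angular derivative forces $\sin n\theta=0$.

If $\cos n\theta=1$, rotational symmetry and $h<0$ show that $z$ is not a critical point. If $\cos n\theta=-1$, then (4.1) is positive at $\zeta$, so $\theta$ increases with $\arg z$ along the circle through $z$ centred at $0$. The angular derivative then changes from positive to negative, and $z$ is a strict local maximum on that circle. Both cases are contradictory.

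*The data.* Restoring $c$, we obtain $y(0)=cnR^2\tau/4$ and $y(Re_j)=cR^2\Theta/4=2\pi\nu c$ from (3.1). So (3.10) gives the targets $1,0,\dots,0$. Proposition 3.4 applies, and the optimal value is $\pi\nu n\kappa c$. □

### 4.2 *Stability of biactivity*

THEOREM 4.2 In Theorem 4.1 assume $\varphi(\bar{\mathbb D})\subset\Omega$, and let $N=n+1$. For all tracking points, targets and control costs in a neighbourhood of the given ones in $\mathbb R^{3N+1}$, the solution of (2.1) is generated by a positive pair without cusps. In particular, its biactive set has nonempty interior and its free boundary is algebraic.

*Proof.* Let $\mathcal H\subset L^2(\mathbb T)$ be the Hardy space of holomorphic functions vanishing at $0$. By (3.3) and $k<0$, the self-adjoint operator $L_m$ on $\mathcal H$ is a finite rank perturbation of a uniformly negative one. So $0$ is an isolated eigenvalue.

We show that it is simple. By symmetry, the kernel is spanned by functions with $\psi(e_2\zeta)=e_2^l\psi(\zeta)$, where $1\le l\le n$. For these, (3.7), (4.2) and (4.3) give

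$$\psi(\zeta)=\psi(e^{-\tau})\,\frac{S_n\zeta^l\,(S_{n-l}\zeta^n+S_l)}{(S_{n-1}+S_1\zeta^n)(S_{n-1}\zeta^n+S_1)}.$$

If $\psi\ne0$, the absence of poles in $\mathbb D$ requires $S_lS_{n-1}=S_1S_{n-l}$. This holds only for $l=1$.

Now vary the parameters

$$a_1\in(0,1),\quad a_2,\dots,a_n\in\mathbb D,\quad c_1,\dots,c_n\in\mathbb R,\quad w_0,A\in\mathbb C,\quad\nu>0$$

near their original values $a_j=e^{-\tau}e_j$, $c_j=-c$, $w_0=0$, $A=\varphi'(0)$ and the given $\nu$. These are $3N+1$ real parameters. Let $m'=\sum_{j=1}^nc_j\delta_{a_j}$. The operator $L_{\delta_0}$ is the identity on $\mathcal H$, so originally $-L_{m'}$ has the simple isolated eigenvalue $cn\kappa$. Such an eigenvalue and its eigenspace vary continuously under norm perturbations [10, Ch. IV, §3.5]. Denote the perturbed eigenvalue by $c_0$ and the eigenfunction with $\psi'(0)=1$ by $\psi$.

The pair $(c_0\delta_0+m',\,w_0+A\psi)$ satisfies (3.7). That formula shows that $\psi$ also depends continuously on the parameters in the uniform norm near $\bar{\mathbb D}$. By Lemma 3.6 the pair is positive for parameters near the original ones. Thus (3.10), together with $\nu$, defines a continuous map from the parameters to the data.

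This map is injective. The data determine the solution, hence the inactive set and the $c_j$. The conformal map is then fixed by sending $0$ to $w_0$ and a positive number to $w_1$. By invariance of domain, the image of the map is open. □

REMARK 4.3 In these examples $\lambda$ is nonzero and carried by a curve, so the space of measures in [5, Theorem 3.5] cannot be replaced by $L^1(\Omega)$. Also, $p$ has logarithmic poles, as for linear equations. The convergence of adjoint states in [5, (3.7d)] therefore cannot hold in $H^1_0(\Omega)$ as printed. The poles are compatible with the weaker space used in [5, Definition 3.4].

## 5. Prescribed shapes and cusps

THEOREM 5.1 Let $\nu>0$ and let $\varphi_0$ be admissible with $\varphi_0(\bar{\mathbb D})\subset\Omega$. There is a sequence of problems (2.1), each with finitely many tracking points and positive targets, whose solutions are generated by positive pairs $(m_j,\varphi_j)$. The maps $\varphi_j$ converge to $\varphi_0$ uniformly near $\bar{\mathbb D}$, and $\varphi_j'$ has the same zeros on $\mathbb T$ as $\varphi_0'$.

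*Proof.* After a translation, $\varphi_0(0)=0$.

*A positive pair with smooth $m_0$.* By the Cauchy–Kovalevskaya theorem, the equation $-\Delta W=|\varphi_0'|^2\log|\zeta|$ has an analytic solution near $\mathbb T$ with zero Cauchy data. By Lemma 3.5 it is positive on the inner side of $\mathbb T$. We continue it from a thin annulus to a smooth positive function in $\mathbb D$.

Set $U_0=-\Delta W/|\varphi_0'|^2$ and $m_0=-\Delta U_0/(2\pi)$. Since $U_0=\log|\zeta|$ near $\mathbb T$, the measure $m_0$ has a smooth density supported in a disc $K=\{|a|\le r_0\}$ with $0<r_0<1$. Its potential is $U_0$, and $k_0=-1$ for $r_0<|\zeta|<1/r_0$. Green's formula gives

$$\int u_{m_0}\bar Q=-\int_{\mathbb D}\Delta W\,\overline{Q\circ\varphi_0}=0$$

for every holomorphic polynomial $Q$. By Lemma 3.1, $L_{m_0}\varphi_0=0$, and $Y_0$ solves the same Dirichlet problem as $W$. So $Y_0=W$ and the pair is positive.

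*The linearized equation.* Choose $1<r<1/r_0$ such that $\varphi_0$ is holomorphic near $\{|\zeta|\le r\}$. Let $X$ be the space of functions that are continuous on this disc, holomorphic inside and zero at $0$, with the maximum norm. Let $X'$ consist of those $\psi\in X$ whose derivative vanishes at the zeros of $\varphi_0'$ on $\mathbb T$.

Write $L_a=L_{\delta_a}$. Evaluating on $|\zeta|=r$ shows that $a\mapsto L_a$ is smooth near $K$ in the operator norm of $X$. It also gives $\|L_{m_0}\psi+\psi\|_X\le C\max_K|\psi|$. By Montel's theorem $L_{m_0}+\mathrm{Id}$ is compact, so $L_{m_0}X'$ is closed and has finite codimension.

We claim that the real span of $i\varphi_0$ and the functions $L_a\varphi_0$, $a\in K$, is dense in $X$. Let $\Lambda$ be a bounded complex linear functional whose real part annihilates them. We have

$$\partial_a\partial_{\bar a}L_a\varphi_0=-\varphi_0'(a)\,\frac{\zeta}{(1-\bar a\zeta)^2}.$$

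Hence the holomorphic function $H(a)=\sum_{l\ge1}l\,\overline{\Lambda(\zeta^l)}\,a^{l-1}$ satisfies $\operatorname{Re}(\varphi_0'\bar H)=0$ in $K$. So $H/\varphi_0'$ is an imaginary constant $ib$. Writing $\varphi_0=\sum\alpha_l\zeta^l$, we obtain $\Lambda(\zeta^l)=-ib\bar\alpha_l$. Then $0=\operatorname{Re}\Lambda(i\varphi_0)=b\sum|\alpha_l|^2$, so $b=0$. Since polynomials are dense in $X$, it follows that $\Lambda=0$. The claim follows from the Hahn–Banach theorem.

Consequently there are $b_1,\dots,b_J\in K$ such that the real linear map

$$X'\times\mathbb R^J\times\mathbb R\to X,\qquad(\psi,t,\sigma)\mapsto L_{m_0}\psi+\sum_lt_lL_{b_l}\varphi_0+i\sigma\varphi_0$$

is onto. Its kernel has finite dimension. We apply the implicit function theorem on a complement of this kernel. It shows that, for operators $L$ near $L_{m_0}$, the equation

$$\Big(L+\sum_lt_lL_{b_l}+i\sigma\Big)(\varphi_0+\psi)=0\tag{5.1}$$

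has a solution $(\psi,t,\sigma)$ which tends to zero as $L\to L_{m_0}$.

*Passage to finitely many points.* Partition $K$ into finitely many cells of diameter at most $1/j$, and concentrate the $m_0$-mass of each cell at one of its points. The resulting measures $\tilde m_j$ converge weakly* to $m_0$, and $L_{\tilde m_j}\to L_{m_0}$ in norm. Solve (5.1) for $L=L_{\tilde m_j}$, and set

$$m_j=\tilde m_j+\sum_l t_l\delta_{b_l},\qquad \varphi_j=\varphi_0+\psi .$$

Then $L_{m_j}\varphi_j=-i\sigma\varphi_j$. The symmetry (3.3) forces $\sigma=0$. Lemma 3.6 and Proposition 3.4 now apply for large $j$.

The masses of the atoms of $m_j$ tend to zero uniformly, while $Y_j\to W>0$ uniformly on $K$. So the targets (3.10) are positive for large $j$. □

COROLLARY 5.2 For every bounded Lipschitz domain $\Omega$, every $\nu>0$ and every integer $\ell\ge1$, there is a problem (2.1) with positive targets and the following properties. Its inactive set is a Jordan domain $D$ with $I\subset D$ and $\bar D\subset\Omega$, and $\partial D$ has exactly $\ell$ cusps. In no neighbourhood of a cusp is $p$ of class $W^{1,4}$, or Hölder continuous with an exponent above $1/2$.

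*Proof.* The map $\zeta-\zeta^{\ell+1}/(\ell+1)$ is injective on $\bar{\mathbb D}$, because its derivative has positive real part in $\mathbb D$. It has $\ell$ critical points on $\mathbb T$, at which (3.9) holds with $\beta=-(\ell+2)/3$. Scale and translate its image into $\Omega$ and apply Theorem 5.1.

Near a critical point $\zeta_*$ of the resulting map $\varphi$, the function $|\nabla U|$ is bounded below and $|\varphi'|$ is comparable to $|\zeta-\zeta_*|$. So (3.8) diverges there for $q=4$. At $\zeta=\zeta_*e^{-s}$, the value $|U|$ is comparable to $s$, while $|\varphi(\zeta)-\varphi(\zeta_*)|$ is comparable to $s^2$. □

## 6. Consequences for the discretization

### 6.1 *Lower bounds on adaptive meshes*

The argument below is the familiar one for a kink that the mesh cannot follow. By Theorem 4.2 it applies to an open set of data with only four tracking points.

THEOREM 6.1 Let $\Omega$ be polygonal and let the solution of (2.1) be generated by a positive pair, with inactive set $D$. Let $O\subset\Omega$ be an open set that meets $\partial D$ and satisfies $\bar O\cap I=\emptyset$, and let $d\in\mathbb N$. There is $c>0$ with the following property. For every triangulation $\mathcal T$ of $\Omega$ with $M$ straight-sided triangles, and every possibly discontinuous piecewise polynomial $v$ of degree at most $d$,

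$$\sum_{T\in\mathcal T}\|\nabla(p-v)\|^2_{L^2(T\cap O)}\ge c\,\delta,\qquad\|p-v\|^2_{L^2(O)}\ge c\,\delta^3,\qquad\hat J(v)-\hat J(u)\ge c\,\delta^3$$

with $\delta=M^{-2}$. If the edge directions are restricted to a fixed finite set, the same holds with $\delta=M^{-1}$ and $c$ depending on that set.

*Proof.* The curve $\varphi(\mathbb T)$ contains no segment, since otherwise it would lie on a line by analyticity. Choose a compact regular arc $\Gamma\subset\partial D\cap O$ with nonvanishing curvature. In the second case, choose it so that its tangents avoid the given directions.

The points of $\Gamma$ within distance $\varepsilon$ of a line have total length at most $C\sqrt\varepsilon$. For a line with one of the given directions, the bound improves to $C\varepsilon$. There are at most $3M$ edges. So for $\varepsilon=c_1\delta$ with $c_1$ small, at least half of $\Gamma$ has distance more than $\varepsilon$ from all edges. A maximal $2\varepsilon$-separated subset of this part yields at least $c/\varepsilon$ disjoint discs $B_\varepsilon(x)\subset O$. Each lies in a single triangle.

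Let $\mathbf n(x)$ be the outer normal of $D$. As $\varepsilon\to0$, uniformly in $x\in\Gamma$,

$$\varepsilon^{-1}p(x+\varepsilon z)\to b(x)\min\{0,\mathbf n(x)\cdot z\}\qquad\text{in }H^1(\mathbb D),$$

where $b=\nu|k/\varphi'|\circ\varphi^{-1}$ is bounded below. The limit has positive distance from the polynomials of degree at most $d$, both in $L^2$ and in the $H^1$-seminorm. These distances do not depend on $\mathbf n(x)$. After decreasing $c_1$, each disc therefore contributes at least $c\varepsilon^2$ to the first quantity and $c\varepsilon^4$ to the second. Summation proves the first two bounds. The third follows from (2.3) and $p=\nu u$. □

Newest vertex bisection of a fixed initial mesh produces only finitely many edge directions. On such meshes the reconstruction $\tilde p_h$ of [5, Section 4.3] therefore has gradient error at least $cM^{-1/2}$ away from the tracking points, whatever the marking strategy. Raising its degree to any fixed value does not remove this bound.

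The third bound concerns the true cost of a discrete control. We claim no lower bound for the difference between the discrete and continuous optimal values, in which errors may cancel.

### 6.2 *A benchmark*

EXAMPLE 6.2 Take $\Omega=(-\frac12,\frac12)^2$, $n=3$, $R=\frac18$ and $\tau=\log2$ in Theorem 4.1. Then

$$\kappa=\frac57,\qquad\Theta=3\log\frac74-\frac{15}7\log2,\qquad\nu=\frac{\Theta}{512\pi}\approx1.2032\cdot10^{-4},\qquad\varphi(\zeta)=\frac{21\zeta}{80+32\zeta^3}.$$

Since $|\varphi|\le7/16$ on $\bar{\mathbb D}$, the theorem applies. As in [5, Example 5.1], the domain is a unit square, the load is zero, and there are four tracking points with targets $1,0,0,0$. The positions and $\nu$ differ, and the control bounds are absent. The biactive set is $\Omega\setminus\varphi(\mathbb D)$, state and control are given by (3.6), and the exact optimal value is

$$\hat J(u)=\frac{5\Theta}{14\log2+10\Theta}\approx0.083137 .$$
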